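# Global convergence of the EM algorithm when Gaussian mixtures are fitted to log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Gaussian mixture is mis-specified, the natural target of EM is the Kullback–Leibler (KL) projection of the truth onto the model. We show that EM finds this projection for a nonparametric class of univariate truths. Let the data have a log-concave density with standard deviation $s$, and fit $k$ Gaussian components of fixed variance $\sigma^2$, where $k\le c\,s/\sigma$ for a universal constant $c>0$. With equal weights, the projection is unique, and population EM converges to it geometrically from every initialization with distinct means. The range of $k$ is optimal up to the constant: beyond it, EM can be trapped on uniform data. With learned weights, the same convergence holds in the same range if the truth is a log-concave law convolved with $\mathcal N(0,\sigma^2)$. Without this smoothing, uniqueness can fail for $k=2$. In both settings, sample EM reaches the projection with error of order $n^{-1/2}$. The constants in the two rates depend on the problem and the initialization.

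## 1 Introduction

Most guarantees for the expectation-maximization (EM) algorithm [4] assume that the fitted mixture contains the truth. Under that assumption there are local results [1], and global results for two components [3, 18] and for over-parameterized fits of separated mixtures [19]. With three equally weighted components, bad local optima already exist [8]. Balanov and Bendory [2] recently proved that on the line, population EM with learned weights converges globally if it has at least as many components as the true Gaussian mixture.

Dwivedi, Ho, Khamaru, Wainwright and Jordan [5] asked when EM converges to the KL projection of a truth *outside* the model. They studied a symmetric two-component fit. For two three-component truths they proved local convergence. For one truth with mis-specified weights and variance, which happens to be log-concave, they found a unique projection that attracts every initialization. Qian, Zhang and Chen [14] obtained further global results for mis-specified two-component fits, and Serov, Balanov and Bendory [16] studied the effect of a wrong variance. We know of no published global guarantee for a mis-specified fit with many components.

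A precedent exists for the limit $\sigma\to0$, in which EM becomes Lloyd's $k$-means algorithm. For a log-concave density on the line, that algorithm has a unique fixed point for every $k$ [7, 10, 17]. Passing to $\sigma>0$ raises two difficulties. First, EM has fixed points with merged components or vanishing weights, which a local perturbation of Lloyd fixed points, such as [6], does not control. Second, log-concavity gives no uniform margin of stability, and for the Laplace density learned weights destroy uniqueness at every small $\sigma$. We resolve both difficulties for two classes of fits.

- *Balanced fit.* The weights are fixed at $1/k$ and the truth is any log-concave density. The number of components, their weights, their variance and their shape may all be wrong. We prove global convergence for $k\le c\,s/\sigma$ and show that this order cannot be improved.
- *Free-weight fit.* The weights are learned, and the truth is a Gaussian location mixture with a log-concave mixing density. The model is under-specified for every $k$. We prove global convergence in the same range.

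| True density | Weights | Range | Conclusion |
|---|---|---|---|
| log-concave | equal | $k\le c\,s/\sigma$ | global convergence (Theorem 1) |
| log-concave $*\ \mathcal N(0,\sigma^2)$ | learned | $k\le c\,s/\sigma$ | global convergence (Theorem 2) |
| uniform | equal | large $k$, some $s/\sigma\asymp k$ | EM can be trapped (Theorem 3a) |
| Laplace | learned | $k=2$, large $s/\sigma$ | projection not unique (Theorem 3b) |

Table 1. Summary of the results, all of which are univariate.

Section 2 sets up the problem. Section 3 states the guarantees, Section 4 shows their limits, and Section 5 lists open questions. The proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. The constants hidden in $O(\cdot)$ and $\asymp$ are also universal. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, and $\varphi=\varphi_1$.

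## 2 Problem set-up

The data have a log-concave density $p$ on $\mathbb R$ with standard deviation $s$. We fit
$$q=\sum_{j=1}^k q_j,\qquad q_j(x)=w_j\,\varphi_\sigma(x-\theta_j).$$
In the **balanced fit**, $w_j=1/k$ and the parameter is $\vartheta=\theta$. In the **free-weight fit**, $\vartheta=(\theta,w)$ with $w$ in the simplex. A KL projection is a minimizer of $\mathcal L(\vartheta)=-\int p\log q$. Let $\Omega$ be the set of parameters with $\theta_1<\dots<\theta_k$ and positive weights.

For the free-weight fit we assume, except in Theorem 3(b), that
$$p=g*\varphi_\sigma\quad\text{for some log-concave density } g. \tag{1}$$

### 2.1 EM algorithm for $k$-component location mixtures

Define the responsibilities, their masses and the normalized cell densities by
$$r_j=q_j/q,\qquad W_j=\int p\,r_j,\qquad \rho_j=p\,r_j/W_j .$$
Population EM replaces $\theta_j$ by the mean of $\rho_j$. In the free-weight fit it also replaces $w_j$ by $W_j$. Sample EM uses the empirical distribution in place of $p$.

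Each $r_j$ is log-concave, and hence so is each $\rho_j$. Let $s_j$ be the standard deviation of $\rho_j$.

A fixed point of EM may have coincident means or zero weights. Merging the former and deleting the latter gives a **reduced fixed point**, with means $\theta_1<\dots<\theta_K$ and $K\le k$. Each $\theta_j$ is then the mean of $\rho_j$. In the balanced fit, $w_j=n_j/k$ for positive integers $n_j$. In the free-weight fit, $w_j=W_j$.

## 3 Guarantees for the EM algorithm under log-concavity

### 3.1 Structure of the fixed points

The first result says that every fixed point, optimal or not, spreads its components out.

**Proposition 1.** *For every $A\ge1$ there is $c(A)>0$ such that, if $k\le c(A)\,s/\sigma$, every reduced fixed point of either fit satisfies $s_j\ge A\sigma$ and $\theta_{j+1}-\theta_j\ge A\sigma/32$ for all $j$.*

Coincident means repel each other when $s_j>\sigma$, as is familiar from deterministic annealing [15]. Proposition 1 therefore makes merged fixed points unstable. The second result says that the non-degenerate ones are all stable.

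**Proposition 2.** *There is a universal $c>0$ such that, if $k\le c\,s/\sigma$, the Hessian of $\mathcal L$ is positive definite at every fixed point in $\Omega$, for either fit.*

### 3.2 Global convergence

**Theorem 1.** *There is a universal $c>0$ such that the following holds for the balanced fit, for every log-concave $p$ and every $k\le c\,s/\sigma$.*

*(a) The KL projection $\bar\vartheta$ is unique up to relabeling, and it lies in $\Omega$.*

*(b) For every $\vartheta^0\in\Omega$, population EM satisfies $\|\vartheta^t-\bar\vartheta\|\le C_0\gamma^t$ for all $t$. Here $\gamma<1$ depends on $(p,k,\sigma)$, and $C_0$ also depends on $\vartheta^0$.*

**Theorem 2.** *There is a universal $c>0$ such that (a) and (b) hold for the free-weight fit whenever $p$ satisfies (1) and $k\le c\,s/\sigma$.*

The condition on the initialization is necessary up to relabeling, because EM preserves coincident means and zero weights. Both theorems are stable under perturbations of the data in the Wasserstein distance $\mathcal W_1$.

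**Corollary 1.** *In the setting of Theorem 1 or 2, fix $\vartheta^0\in\Omega$. There are $\varepsilon_0,C_0>0$ and $\gamma<1$, depending on $(p,k,\sigma,\vartheta^0)$, such that EM run on any distribution $Q$ with $\mathcal W_1(Q,p)\le\varepsilon_0$ satisfies*
$$\|\vartheta^t-\bar\vartheta\|\le C_0\gamma^t+C_0\,\mathcal W_1(Q,p)\qquad\text{for all }t.$$
*For the empirical distribution $Q$ of $n$ independent samples, $\mathbb E\,\mathcal W_1(Q,p)\le Cs/\sqrt n$.*

The proofs build on two earlier ideas. Diagonal dominance of the Hessian is the classical route to uniqueness for Lloyd's algorithm (see [7, 11]). The zero-counting in Lemma 4(a), and the plan of excluding collapsed limits, follow [2]; see also [12].

There are two main new steps. A balance identity (Lemma 3) carries information across any number of components with bounded total error, which yields the sharp order of $k$. A discrete Hardy-type inequality (Section A.2.2) shows that the smoothing in (1) offsets the destabilizing effect of learned weights.

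## 4 Sharpness of the assumptions

**Theorem 3.** *(a) For every sufficiently large $k$ there is a uniform density with $s/\sigma\asymp k$ for which the balanced fit has a trap: for some $\epsilon>0$ and a nonempty open set of initializations, $\mathcal L(\vartheta^t)\ge\min\mathcal L+\epsilon$ for all $t$.*

*(b) If $p$ is a Laplace density and $s/\sigma$ is sufficiently large, the KL projection for the free-weight fit with $k=2$ is not unique, even up to relabeling.*

Part (a) shows that the constant in Theorem 1 cannot be made arbitrarily large. Part (b) shows that (1) cannot be weakened to log-concavity of $p$ in Theorem 2.

## 5 Discussion

For balanced fits to log-concave data on the line, these results determine up to a constant how many components EM is guaranteed to fit globally.

For learned weights the picture is incomplete. We suspect that Theorem 2 holds for every $k$, but we have not proved this. We have also not made the universal constant explicit or bounded the number of iterations uniformly over $p$. Learned variances and higher dimensions are outside the scope of our arguments.

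## References

[1] S. Balakrishnan, M. J. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* 45, 2017.

[2] A. Balanov, T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[3] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[4] A. P. Dempster, N. M. Laird, D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.

[5] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan. Theoretical guarantees for the EM algorithm when applied to mis-specified Gaussian mixture models. *NeurIPS*, 2018.

[6] F. J. Felix Arredondo et al. K-means as the zero-temperature limit of normalized RBF assignments. arXiv:2603.04625, 2026.

[7] P. E. Fleischer. Sufficient conditions for achieving minimum distortion in a quantizer. *IEEE Int. Conv. Rec.*, 1964.

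[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

[9] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[10] J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* 29, 1983.

[11] D. Lamberton, G. Pagès. On the critical points of the 1-dimensional competitive learning vector quantization algorithm. *ESANN*, 1996.

[12] B. G. Lindsay, K. Roeder. Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21, 1993.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[14] W. Qian, Y. Zhang, Y. Chen. Global convergence of least squares EM for demixing two log-concave densities. arXiv:1906.06776, 2019.

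[15] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE* 86, 1998.

[16] V. Serov, A. Balanov, T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[17] A. V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* 28, 1982.

[18] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[19] M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

# A Supplementary material

Rescale so that $\sigma=1$. We use the following standard facts (see [13, Section 5]). A log-concave density $\rho$ with mean $\theta$ and standard deviation $\varsigma$ has exponential tails and mass at least $1/e$ on each side of $\theta$. Moreover,
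$$\rho\le 1/\varsigma\ \text{ everywhere},\qquad \rho\ge c/\varsigma\ \text{ and }\ |(\log\rho)'|\le C/\varsigma\ \text{ on }[\theta-\varsigma/8,\theta+\varsigma/8]. \tag{2}$$

Put $m=\sup p\le1/s$ and $\psi=-(\log p)'$, using one-sided derivatives where necessary. The function $\psi$ is nondecreasing, and under (1) it satisfies $\psi'\le1$. For ordered means, put
$$\Delta_j=\theta_{j+1}-\theta_j,\qquad b_j=(\theta_j+\theta_{j+1})/2,\qquad r_{>j}=\sum_{i>j}r_i .$$
Then $r_{>j}$ is nondecreasing and $r_{j+1}/r_{>j}$ is nonincreasing.

Finally, let
$$D(\xi)=\int\varphi(x-\xi)\,\frac{p(x)}{q(x)}\,dx .$$
The integrand is log-concave, so $D$ is finite exactly on an open interval, which contains every mean of positive weight. Let $\mu(\xi)$ be the mean of the normalized integrand. Then $\mu'(\xi)>0$ is its variance. The EM updates are $\theta_j\mapsto\mu(\theta_j)$ and, for free weights, $w_j\mapsto w_jD(\theta_j)$. In particular, EM maps $\Omega$ into itself.

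## A.1 Proofs for population EM

Take the constant in the theorems small enough for Proposition 1 with $A=2$ and for Proposition 2. Both theorems reduce to one claim:

$(\star)$ *Every EM trajectory in $\Omega$ has a limit point that is a fixed point in $\Omega$.*

Indeed, at a fixed point in $\Omega$ the EM Jacobian is $I-I_c^{-1}H$, where $H=\nabla^2\mathcal L$ and the complete-data information satisfies $I_c\succeq H$ [4]. Since $H\succ0$, EM is a local contraction in the $I_c$-norm. By $(\star)$, the basins of these fixed points cover $\Omega$. They are open and disjoint, and $\Omega$ is connected, so there is exactly one fixed point $\bar\vartheta$ in $\Omega$.

EM decreases $\mathcal L$ and $\Omega$ is dense up to relabeling, so $\bar\vartheta$ is a global minimizer. Any other minimizer would give a reduced fixed point with $K<k$. Splitting one of its atoms symmetrically would decrease $\mathcal L$ at second order, because $D''(\theta_j)=D(\theta_j)(s_j^2-1)>0$. This proves (a) and (b).

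To prove $(\star)$ we use the usual descent bound
$$\mathcal L(\vartheta^t)-\mathcal L(\vartheta^{t+1})\ge\tfrac12\sum_jW_j^t(\theta_j^{t+1}-\theta_j^t)^2+\mathrm{KL}(w^{t+1},w^t). \tag{3}$$

### A.1.1 Proof of Theorem 1

*Boundedness.* Choose $x_0$ and $\gamma_0>0$ such that $p(x+z)\le e^{-\gamma_0z}p(x)$ for $x\ge x_0$ and $z\ge0$. For $j\ge2$ and $x\ge b_{j-1}$ we have $r_{>j-1}(x)\ge1/k$, and therefore $r_j(x+z)\le k\,r_j(x)$. Hence
$$\theta_j^{t+1}\le\max\{(\theta_{j-1}^t+\theta_j^t)/2,\ x_0\}+k/\gamma_0 .$$
Also $\theta_1^{t+1}\le\mathbb EX$, because $r_1$ is nonincreasing. Induction on $j$ bounds the iterates from above, and the lower bound is symmetric. By (3), the steps tend to zero and all limit points are fixed points.

*No merging.* At each limit point, $\mu'(\theta_j)=s_j^2\ge4$ for all $j$. By compactness there is $\eta>0$ such that, for large $t$, $\Delta_j^t\le\eta$ implies $\Delta_j^{t+1}\ge2\Delta_j^t$. Since the steps tend to zero, $\liminf_t\Delta_j^t>0$. This proves $(\star)$. ∎

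### A.1.2 Proof of Theorem 2

We induct on $k$, the case $k=1$ being trivial. Let $G^t=\sum_jw_j^t\delta_{\theta_j^t}$. Jensen's inequality gives $\sum_jw_j^t(\theta_j^t)^2\le\mathbb EX^2$ for $t\ge1$, so $(G^t)$ is tight. By (3) and dominated convergence, each weak limit point is a reduced fixed point with loss $\lim_t\mathcal L(\vartheta^t)$.

Suppose $(\star)$ fails. By induction, every limit point is then one of the projections with $1,\dots,k-1$ atoms, and these have distinct losses. So $G^t$ converges to one of them, with atoms $\xi_1<\dots<\xi_K$ and $K<k$. Write $D,\mu$ for its functions and $D^t,\mu^t$ for those of $G^t$.

Log-concave functions that converge pointwise to a positive integrable function have a common exponential envelope. Hence $\mu^t\to\mu$ in $C^1$ near each $\xi_l$. Since $\mu'(\xi_l)\ge4$, we can choose a small $\eta\in(0,1)$ such that, for large $t$, on each $I_l=[\xi_l-\eta,\xi_l+\eta]$:

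- $(\mu^t)'\ge2$;
- $\mu^t$ moves both endpoints outward;
- $\mu^t(I_l)$ meets no other $I_{l'}$.

As $\mu^t$ is increasing, each component of $\mathbb R\setminus\bigcup_lI_l$ is forward invariant. So each mean eventually stays in one $I_l$ or in one such component. Two means cannot stay in the same $I_l$, since their distance would double at every step. Because $K<k$, some mean stays in a component.

Lemma 4(a) below gives $D>1$ off the atoms. By Fatou's lemma, on any compact set avoiding the atoms, $D^t$ eventually exceeds a constant larger than $1$. A mean staying in a bounded component would thus have a geometrically growing weight, which is impossible.

By symmetry, it remains to exclude a nonempty set $V$ of means staying in $(\xi_K+\eta,\infty)$. Their largest weight $w^*$ tends to zero. We show that it grows geometrically. At a large time $t$, let $j\in V$ carry the weight $w^*$, and let $\tau$ solve $\sum_{i\in V}r_i(\tau)=1/2$.

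If $\mathbb P(X>\tau)\ge4kw^*$, then some $i\in V$ has $W_i\ge2w^*$.

Otherwise, note that $\mathbb P(X\ge\theta_j)\ge w^*/e$, because $\theta_j$ is the mean of the previous $\rho_j$. Hence $\mathbb P(X>\tau)\le4ek\,\mathbb P(X\ge\theta_j)$. Also $\tau\ge\mathbb EX$ once $w^*$ is small. Log-concavity of the survival function now gives $\theta_j\le\tau+C_*$, with $C_*$ depending only on $(p,k)$. On $(-\infty,\tau]$ we have $q\le2\sum_{i\notin V}q_i$, so for large $\theta_j$,
$$D^t(\theta_j)\ge\int_{\theta_j-C_*-1}^{\theta_j-C_*}\varphi(x-\theta_j)\,\frac{p(x)}{2\varphi(x-\xi_K-\eta)}\,dx .$$
Lemma 1(c) below gives $\psi(\xi_K+2)\le1$. Together with $\psi'\le1$, this shows that $p(x)/\varphi(x-\xi_K-\eta)\to\infty$. So $D^t(\theta_j)\ge2$ when $\theta_j$ exceeds a fixed bound. Below that bound, the Fatou estimate applies.

In every case $w^*$ grows by a fixed factor, a contradiction. ∎

## A.2 Proofs for the structure of fixed points

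### A.2.1 Proof of Proposition 1

Fix a reduced fixed point. In the free-weight fit, put $n_j=1$. Define
$$L_j=\sum_{i<j}q_i/q_j,\qquad U_j=\sum_{i>j}q_i/q_j,\qquad T_j(z)=\int_z^\infty y\,\rho_j(\theta_j+y)\,dy .$$
Then $r_j=1/(1+L_j+U_j)$, $(\log U_j)'\ge\Delta_j$ and $(\log L_j)'\le-\Delta_{j-1}$.

Define the half-widths $\ell_j,u_j$ by $L_j(\theta_j-\ell_j)=U_j(\theta_j+u_j)=1$, with $\ell_1=u_K=\infty$. If both are positive, then $r_j\ge1/3$ on $[\theta_j-\ell_j,\theta_j+u_j]$, and
$$\big|r_j(\theta_j+y)-\mathbf 1_{[-\ell_j,u_j]}(y)\big|\le e^{-\Delta_{j-1}|y+\ell_j|}+e^{-\Delta_j|y-u_j|}. \tag{4}$$

Call $j$ **wide** if $s_j\ge C_1$ and $|\psi(\theta_j)|\le1/4$, where $C_1$ is a large universal constant. We shall find one wide index and then show that all indices are wide. Every statement below has a mirror image.

**Lemma 1.** *If $j$ is wide, then:*

*(a) $\Delta_j>s_j/32$ and $T_j(\Delta_j+1/\Delta_j)\le2/s_j$, provided $j<K$;*

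*(b) $\ell_j,u_j\ge s_j/16$;*

*(c) $|\psi|\le C/s_j$ within distance $s_j/32$ of $\theta_j$.*

*Proof.* (a) Let $\Delta=\Delta_j$, and let $Y$ have density $\rho_j(\theta_j+\cdot)$. Since $\rho_{j+1}\propto e^{\Delta x}\rho_j$, we have $\mathbb EY=0$ and $\mathbb E(Y-\Delta)e^{\Delta Y}=0$. So $f(y)=y(e^{\Delta y}-1)/\Delta-e^{\Delta y}$ has mean zero.

Suppose $\Delta\le1$. Then $f\ge-e^4$ for $y\le4$. The inequality $1-e^{-z}\ge z/(1+z)$ gives $f\ge y^2/(1+y)-1\ge y/2$ for $y\ge4$. Thus $\mathbb EY_+\le C$, which contradicts (2) for large $C_1$. Hence $\Delta>1$.

For $y\ge\Delta+1/\Delta$ we have $y-\Delta\ge y/(1+\Delta^2)$. Therefore
$$\frac{e^{\Delta^2}}{1+\Delta^2}\,T_j(\Delta+1/\Delta)\le\frac1{s_j}\int_{-\infty}^\Delta(\Delta-y)e^{\Delta y}\,dy=\frac{e^{\Delta^2}}{s_j\Delta^2}.$$
This is the second claim. Since $T_j(s_j/16)\ge cs_j$, it forces $2\Delta>s_j/16$.

(b) Let $f=-\log r_j$. The functions $\psi$ and $f'$ are nondecreasing and sum to $-(\log\rho_j)'$. By (2), $|f'|\le1/4+C/s_j\le1/2$ within distance $y=s_j/8$ of $\theta_j$.

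Suppose, by symmetry, that $U_j(\theta_j)\ge L_j(\theta_j)$. Then
$$U_j(\theta_j)e^{\Delta_jy}\le e^{f(\theta_j+y)}\le(1+2U_j(\theta_j))e^{y/2}.$$
This forces $U_j(\theta_j)\le1/2$, so $e^{f(\theta_j)}\le2$. It follows that $U_j(\theta_j+y/2)\le2e^{y/2-\Delta_jy/2}\le1$, and likewise for $L_j$.

(c) By (b), $0\le f\le\log3$ within distance $s_j/16$ of $\theta_j$. Convexity gives $|f'|\le C/s_j$ within distance $s_j/32$. Now use (2). ∎

**Lemma 2.** *Let $j<K$ be wide and $d>0$. Suppose that $\Delta_j-u_j\ge d$ and $\psi(\theta_j)\ge-1/d$. Then $s_{j+1}\ge cd$ and $|\psi(\theta_{j+1})|\le C/d$.*

*Proof.* On $[\theta_{j+1}-d,\theta_{j+1}]$ we have $r_{>j}\ge1/3$, so $r_{j+1}\ge r_{j+1}(\theta_{j+1})/3$. Hence $\rho_{j+1}\ge\rho_{j+1}(\theta_{j+1})/(3e)$ there, and (2) gives $s_{j+1}\ge cd$. Concavity gives $(\log r_{j+1})'(\theta_{j+1})\le(\log3)/d$. Conclude from $\psi=(\log r_{j+1})'-(\log\rho_{j+1})'$ and the monotonicity of $\psi$. ∎

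If $j$ and $j+1$ are both wide, then on $[\theta_j,\theta_{j+1}]$ the ratios $U_j/(q_{j+1}/q_j)$ and $L_{j+1}/(q_j/q_{j+1})$ lie in $[1,2]$. Since $q_{j+1}/q_j=(w_{j+1}/w_j)e^{\Delta_j(x-b_j)}$,
$$u_j+\ell_{j+1}\le\Delta_j,\qquad \Big|u_j-\frac{\Delta_j}2\Big|,\ \Big|\ell_{j+1}-\frac{\Delta_j}2\Big|\le\frac{\log2+|\log(w_{j+1}/w_j)|}{\Delta_j}. \tag{5}$$

For $1<j<K$, let $N_j=\int r_j(x)(x-\theta_j)\,dx$. The error in the next identity does not depend on $l-i$.

**Lemma 3 (balance identity).** *If $l$ is wide, then*
$$\sum_{j<l}\int_{\theta_l}^\infty r_j|x-\theta_j|\,dx\le2,\qquad\sum_{j>l}\int_{-\infty}^{\theta_l}r_j|x-\theta_j|\,dx\le2. \tag{6}$$
*If $i<l$ and all of $i,\dots,l$ are wide, then*
$$\tfrac12\ell_l^2-\log w_l=\tfrac12u_i^2-\log w_i+\sum_{i<j<l}N_j+O(1). \tag{7}$$

*Proof.* Since $r_j\le q_j/q_l$, the first sum in (6) is at most
$$\int_{\theta_l}^\infty\big[(x-\theta_l)L_l-L_l'\big]\,dx\le L_l(\theta_l)\big(\Delta_{l-1}^{-2}+1\big)\le2 .$$
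The second sum is symmetric.

Now integrate $-(\log q)'=\sum_jr_j(x-\theta_j)$ over $[\theta_i,\theta_l]$. The left side gives $\log w_i-\log w_l+O(1)$. By (6), at total cost $O(1)$ we may drop the terms with $j<i$ or $j>l$, extend the upper limit to $\infty$ for $i\le j<l$, and extend the lower limit to $-\infty$ for $i<j\le l$. The middle terms become $N_j$. By (4) and (5), the two end terms are $\frac12u_i^2+O(1)$ and $-\frac12\ell_l^2+O(1)$. ∎

**A first wide index.** Let $\beta=4em$. The half-line $\{\psi<-\beta\}$ has probability at most $m/\beta$, and it carries at least $1/e$ of any $\rho_j$ whose mean it contains. The same holds for $\{\psi>\beta\}$. So the indices with $|\psi(\theta_j)|\le\beta$ have $\sum W_j\ge1/2$, and one of them, $j_0$, has $W_{j_0}\ge n_{j_0}/(2k)$. Since $\rho_{j_0}\le m/W_{j_0}$,
$$|\psi(\theta_{j_0})|\le\beta,\qquad s_{j_0}\ge c\,n_{j_0}/(km). \tag{8}$$
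Thus $j_0$ is wide when $km$ is small, which we assume from now on.

**Lemma 4.** *In the free-weight fit:*

*(a) $D(\xi)\in(1,\infty]$ unless $\xi$ is an atom, and $s_j>1$ for all $j$.*

*(b) There is a universal $C_2$ such that, if $j<K$ is wide and $s_j\ge C_2$, then $j+1$ is wide and*
$$s_j\asymp s_{j+1}\asymp\Delta_j\asymp u_j\asymp\ell_{j+1},\qquad w_j\asymp w_{j+1},\qquad p\asymp w_j/s_j\ \text{ on }[\theta_j,\theta_{j+1}].$$

*Proof.* (a) We use the variation-diminishing property [9]: a Gaussian convolution that is not identically zero has at most as many zeros, counted with multiplicity on an open interval of convergence, as the convolved measure has sign changes.

The measure $g-\sum_jw_j\delta_{\theta_j}$ has at most $2K$ sign changes, so the same holds for $p-q$. Hence $D-1=\varphi*((p-q)/q)$ has at most $2K$ zeros. It is not identically zero, because $D''(\theta_j)=s_j^2-1$ is positive at $j_0$. The fixed-point equations make each atom a zero of multiplicity at least two. So these zeros are exactly double and there are no others. Thus $D-1$ has constant sign, which is positive by its behavior at $\theta_{j_0}$.

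(b) Write $\Delta=\Delta_j$ and $a=s_j/32$. For $a\le y\le u_j$, Lemma 1 and $\psi'\le1$ give
$$\rho_j(\theta_j+y)\ge\frac c{s_j}\exp\Big(-\frac{Cy}{s_j}-\frac{(y-a)^2}2\Big).$$
Since $D=1$ at the atoms,
$$\rho_j(\theta_j+y)\,e^{y^2/2-(\Delta-y)^2/2}=\rho_{j+1}(\theta_j+y)\le1/s_{j+1}\le1 .$$
Consequently $(\Delta-y)^2\ge ay-Cy/s_j-C\log s_j\ge a^2/4$. As $\Delta>a$, continuity in $y$ gives $\Delta-u_j\ge a/2$.

Lemma 2 with $d\asymp s_j$ now shows that $j+1$ is wide and $s_{j+1}\ge cs_j$. If $s_{j+1}>s_j$, the mirror argument applies, so $s_{j+1}\asymp s_j$.

It follows that $|\psi|\le C/s_j$ on $[\theta_j,\theta_{j+1}]$. For any wide index $i$,
$$w_i=p(\theta_i)r_i(\theta_i)/\rho_i(\theta_i)\asymp p(\theta_i)s_i .$$
Hence $|\log(w_{j+1}/w_j)|\le C+C\Delta/s_j$, and (5) gives $u_j\asymp\ell_{j+1}\asymp\Delta$.

Suppose, by symmetry, that $p(\theta_j)\le p(\theta_{j+1})$. Then $\rho_j\ge\rho_j(\theta_j)/3$ on $[\theta_j,\theta_j+u_j]$, so $u_j\le Cs_j$. Thus $\Delta\asymp s_j$, and the remaining claims follow. ∎

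**Propagation.** Fix a large number $F$, and put $\lambda_j=(4F+2\log n_j)^{1/2}$. Since $\sum_j\lambda_j^3\le CF^{3/2}k$, the quantity $\beta\sum_j\lambda_j^3$ is as small as we wish once $km$ is small in terms of $F$. By (8) and Lemma 1, we may also assume that
$$\min(u_{j_0},\Delta_{j_0})^2\ge2F+2\log n_{j_0}\qquad\text{if }j_0<K .$$
We prove by induction on $l>j_0$ that
$$l\text{ is wide},\qquad s_l\ge c\sqrt F,\qquad \ell_l^2\ge F+2\log n_l . \tag{9}$$

*Step 1: $l$ is wide.* For free weights this is Lemma 4(b).

For the balanced fit, let $j=l-1$. If $j>j_0$, put $\lambda=\min(\ell_j,\lambda_j)$. We claim that
$$\min(u_j,\Delta_j)^2\ge\lambda^2-C . \tag{10}$$
Put $h=p(\theta_j)/W_j\ge c/s_j$. The function $p(x)e^{-\beta x}$ is nonincreasing on $[\theta_{j_0},\infty)$, and $\beta\lambda^3\le1$. Since $\rho_j$ has mean $\theta_j$, (4) and (5) give
$$T_j(0)\ge h\int_0^\lambda ye^{-\beta y}r_j(\theta_j-y)\,dy\ge h(\lambda^2/2-C).$$
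Hence $T_j(z)\ge h(\lambda^2-z^2-C)/2$ for $0\le z\le\lambda$. Comparison with Lemma 1(a) gives $\Delta_j^2\ge\lambda^2-C$. If $u_j\le\lambda$, then $u_j\le2\Delta_j$, and so
$$T_j(u_j)\le h\int_{u_j}^\infty ye^{\beta y-\Delta_j(y-u_j)}\,dy\le Ch .$$
This proves (10).

Whether or not $j=j_0$, we now have $\min(u_j,\Delta_j)^2\ge F/2+2\log n_j$. The bound on $\Delta_j$ gives $q_{j+1}>q_j$ at $\theta_{j+1}$, so $u_j<\Delta_j$. At $\theta_j+u_j$ we have $q_{j+1}\le q_j$, and hence
$$(\Delta_j-u_j)^2\ge u_j^2-2\log n_j\ge F/2 .$$
Lemma 2 shows that $l$ is wide and $s_l\ge c\sqrt F$.

*Step 2: a lower bound on $\sum N_j$.* Let $i$ be the last index in $[j_0,l)$ with $u_i^2\ge2F+2\log n_i$. For $i<j<l$ we have $u_j\le\lambda_j$. We also have $\ell_j\le C\lambda_j$, by (10) or Lemma 4(b). The fixed-point equation gives
$$N_j=\int y\,r_j(\theta_j+y)\Big(1-\frac{p(\theta_j+y)}{p(\theta_j)}\Big)dy .$$
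Put $\gamma_j=\max\{\psi(\theta_j),0\}\le C/s_j$. We estimate the integrand as follows.

- Where $\theta_j+y\ge\theta_{j_0}$, it is at least $-|y|(e^{\beta|y|}-1)r_j$. By (4), its negative part there integrates to at most $C\beta\lambda_j^3$.
- Where $\theta_j+y<\theta_{j_0}$, it is at least $-|y|r_j$. By (6), these losses sum to at most $2$.
- If $\gamma_j>0$, it is at least $y(1-e^{-\gamma_jy})/3$ on $[0,s_j/16]$. This contributes at least $c\gamma_js_j^3$.

Therefore
$$\sum_{i<j<l}N_j\ge c\sum_{i<j<l}\gamma_js_j^3-3 . \tag{11}$$

*Step 3: closing the induction.* For the balanced fit, (7) and (11) give $\frac12\ell_l^2-\log n_l\ge F-C$, which proves (9).

For free weights, concavity and Lemma 4(b) give
$$\log\frac{p(\theta_j)}{p(\theta_{j-1})}\ge-\gamma_j\Delta_{j-1}\ge-C\gamma_js_j .$$
Also $w_j\asymp p(\theta_j)s_j$, $p(\theta_l)\asymp p(\theta_{l-1})$, $s_l\ge1$ and $s_i\le16u_i$. Hence
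$$\log\frac{w_l}{w_i}\ge-C\sum_{i<j<l}\gamma_js_j-\log u_i-C .$$
Since $s_j\ge c\sqrt F$, the sum is absorbed by (11). So (7) gives $\frac12\ell_l^2\ge\frac12u_i^2-\log u_i-C\ge F/2$. As $s_l\asymp\ell_l$, this proves (9).

The indices below $j_0$ are handled symmetrically. Choose $F$ with $c\sqrt F\ge A$ and recall that $km\le k/s$. All indices are then wide with $s_j\ge A$, and Lemma 1(a) bounds the gaps. ∎

### A.2.2 Proof of Proposition 2

Take a fixed point in $\Omega$, and apply the preceding proof with a large universal $A$. Then $|\psi|\le1/4$ on $[\theta_1,\theta_k]$. By (5), and Lemma 4(b) for free weights, $u_j$ and $\ell_{j+1}$ are within $1$ of $\Delta_j/2$.

Write $y_j=x-\theta_j$ and $h_{ij}=p\,r_ir_j$. Perturb the means by $tv_j$ and the log-weights by $ta_j$, where $\sum_jw_ja_j=0$, and renormalize. The second derivative of $\mathcal L$ at $t=0$ is
$$H(v,a)=\sum_j(W_jv_j^2+w_ja_j^2)-\sum_{i<j}\int h_{ij}\,(a_i+v_iy_i-a_j-v_jy_j)^2 .$$
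Using $r_j'=\sum_ir_ir_j(\theta_j-\theta_i)$, we obtain
$$H(v,0)=\sum_j\kappa_jv_j^2+\sum_{i<j}\alpha_{ij}(v_i-v_j)^2,\qquad \kappa_j=\int p\,(r_jy_j)',\qquad \alpha_{ij}=-\int h_{ij}y_iy_j . \tag{12}$$

**Positivity of $\kappa_j$.** Since $\int p\,r_jy_j=0$,
$$\kappa_j=\int r_jy_j\,\big(-dp-\psi(\theta_j)\,p\,dx\big).$$
By log-concavity, the measure in parentheses has the sign of $y_j$ and is not zero. Hence $\kappa_j>0$.

**Positivity of $\alpha_{ij}$.** Let $\delta=\theta_j-\theta_i$, $x=\theta_j-\delta/8$ and $\bar m=\sum_lr_l\theta_l$. Let $l\le j$ be the largest index with $b_{l-1}+3\le x$, where $b_0=-\infty$.

If $l>1$, then $r_l(b_{l-1}+1)\ge1/3$, so concavity gives $\theta_l-\bar m(x)=(\log r_l)'(x)\le1$. This bound is trivial for $l=1$. Either $l=j$ or $x<(\theta_l+\theta_j)/2+3$, and so $\theta_l\ge\theta_j-\delta/4-6$. Therefore
$$(\log h_{ij})'(x)=-\psi(x)+\theta_i+\theta_j-2\bar m(x)\le-\delta/4 .$$
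Symmetrically, the slope at $\theta_i+\delta/8$ is at least $\delta/4$.

Under the log-concave density proportional to $h_{ij}$, the distance $Z$ from $[\theta_i+\delta/8,\theta_j-\delta/8]$ thus satisfies $\mathbb P(Z>z)\le e^{-\delta z/4}$. We have $-y_iy_j\ge7\delta^2/64-\delta Z-Z^2$ and $|y_i|,|y_j|\le7\delta/8+Z$. For large $A$ it follows that
$$\alpha_{ij}\ge\frac{\delta^2}{10}\int h_{ij}\ge\frac1{10}\max\Big\{\int h_{ij}y_i^2,\ \int h_{ij}y_j^2\Big\}. \tag{13}$$
Together with (12), this proves the proposition for the balanced fit.

**Free weights: reduction to one inequality.** Put $\bar\psi_j=\int\psi\rho_j$. Then $H(v,a)=H(v,0)+2\sum_ja_jB_j+H(0,a)$, where
$$B_j=w_jv_j\bar\psi_j+\sum_{i\ne j}(v_i-v_j)\int h_{ij}y_i . \tag{14}$$

We have $\int\rho_j(1-r_j)\le C/A$. On $[b_{j-1}-1,b_j+1]$ this follows from (2) and (4). To the right of this interval $\rho_j\le e^{-\Delta_j}\rho_{j+1}$, and the left is symmetric. Consequently $H(0,a)\ge\frac12\sum_jw_ja_j^2$. The Cauchy–Schwarz inequality and (13) give
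$$\sum_j\frac{B_j^2}{w_j}\le2Y+\frac CA\,H(v,0),\qquad\text{where } Y=\sum_jw_jv_j^2\bar\psi_j^2 .$$
Since $2a_jB_j\ge-w_ja_j^2/4-4B_j^2/w_j$, it suffices to prove the Hardy-type inequality
$$Y\le\frac CA\,H(v,0). \tag{15}$$

**Four estimates.** Put $P_j=\int p\,r_{>j}'$, with $P_0=P_k=0$. We claim that $\kappa_j\le w_j$ for all $j$ and that, for $1\le j<k$,
$$\alpha_{j,j+1}\ge cw_j,\qquad 0\le P_j\le\frac{Cw_j}A,\qquad 0\le\bar\psi_{j+1}-\bar\psi_j\le C\,\frac{\kappa_j+\kappa_{j+1}}{w_j}. \tag{16}$$

The bound on $\kappa_j$ holds because $\kappa_j=w_j(1-\mathrm{Cov}_{\rho_j}(\bar m(X),X))$ and $\bar m$ is nondecreasing.

For $\alpha_{j,j+1}$, Lemma 4(b) gives $r_j,r_{j+1}\ge c$ and $p\asymp w_j/\Delta_j$ within distance $1/\Delta_j$ of $b_j$. Now use (13).

For $P_j$, the odds $r_{>j}/(1-r_{>j})$ are of order one at $b_j$ and have logarithmic slope at least $\Delta_j$. So the probability density $r_{>j}'$ has mass at most $Ce^{-\Delta_jz}$ beyond distance $z$ from $b_j$. Since $p(x)\le p(b_j)e^{|x-b_j|/4}$, we get $P_j\le Cp(b_j)\le Cw_j/A$.

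The last estimate uses the log-concavity of $g$. Let $S_j$ be the survival function of $\rho_j$, so that $S_{j+1}\ge S_j$. Then
$$\bar\psi_{j+1}-\bar\psi_j=\int\psi'\,(S_{j+1}-S_j),\qquad\frac{\kappa_j}{w_j}=\int\psi'(x)\,T_j(y_j)\,dx .$$
Where $|x-b_j|\ge2$, we have $S_{j+1}-S_j\le C\,(T_j(y_j)+T_{j+1}(y_{j+1}))$. By symmetry there are two cases to check.

- For $x\ge\theta_{j+1}$, the ratio $T_{j+1}(y_{j+1})/S_{j+1}(x)$ is a conditional mean of $X-\theta_{j+1}$. It is at least $T_{j+1}(0)\ge1$.
- For $\theta_j\le x\le b_j-2$, we have $T_j(y_j)\ge\int_{b_j-2}^{b_j-1}y_j\rho_j\ge c$, by Lemma 4(b).

It remains to control $\psi'$ near $b_j$. For smooth positive $g$ with $\psi_g=-g'/g$,
$$p(x)^2\psi'(x)=\frac12\iint(\xi-\xi')\big(\psi_g(\xi)-\psi_g(\xi')\big)\varphi(x-\xi)\varphi(x-\xi')\,g(\xi)g(\xi')\,d\xi\,d\xi' .$$
So $e^{x^2}p^2\psi'$ is the Laplace transform of a positive measure, and is log-convex. As $p$ is log-concave, $e^{x^2}\psi'$ is log-convex too. Hence
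$$\psi'(x)\le e^{16}\big(\psi'(x-4)+\psi'(x+4)\big).$$
This extends to every log-concave $g$ by approximating it with $g*\varphi_\epsilon$. The integral of $\psi'$ over $|x-b_j|<2$ is thus at most a constant times its integral over $2\le|x-b_j|\le6$, where $T_j+T_{j+1}\ge c$. This proves (16).

**Proof of (15).** We have $w_j\bar\psi_j=\int p\,r_j'=P_{j-1}-P_j$. With $d_j=v_{j+1}-v_j$, summation by parts gives
$$Y=\sum_{j<k}P_j\,v_jv_{j+1}(\bar\psi_{j+1}-\bar\psi_j)+\sum_{j<k}P_j\,d_j\,(v_{j+1}\bar\psi_{j+1}+v_j\bar\psi_j).$$
Note that $|v_jv_{j+1}|\le2\min(v_j^2,v_{j+1}^2)+d_j^2$. By (12), the four estimates and $w_j\asymp w_{j+1}$, the first sum is at most $(C/A)H(v,0)$. The second is at most $(C/A)\sqrt{H(v,0)\,Y}$. This proves (15), and taking $A$ large completes the proof. ∎

## A.3 Proofs for sharpness

### A.3.1 Proof of Theorem 3(a)

Let $p$ be uniform on $[0,R]$, where $R$ and $\lambda=k/R$ are large. In this proof we normalize by $G=\lambda^{-1}\sum_j\delta_{\theta_j}$ and $q=\varphi*G$, and we put $D(\xi)=\int_0^R\varphi(x-\xi)/q(x)\,dx$. The projections are the maximizers of $J=\int_0^R\log q$, and they lie in $[0,R]^k$.

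Moving the $j$th mean of a maximizer to $\xi$ cannot increase $J$. Hence
$$\int_0^R\log\Big(1+\frac{\varphi(x-\xi)}{\lambda q(x)}\Big)dx\le-\int_0^R\log(1-r_j)\,dx\qquad\text{for all }j,\xi. \tag{17}$$

*Step 1: $q\asymp1$ on $[0,R]$.* At least $k/2$ means have another mean within distance $1$ on each side, and each of these has $r_j\le2/3$. Since $\sum_j\int_0^Rr_j=R$, one of them makes the right side of (17) at most $C/\lambda$. So every unit interval in $[0,R]$ contains a point where $q\ge c$.

Let $M\ge1/2$ be the largest $G$-mass of a closed unit interval. For $|x-x'|\le1$ we have $\varphi(x'-\theta)\le Ce^{-3(x-\theta)^2/8}$. The Cauchy–Schwarz inequality then gives $q(x')^2\le CMq(x)$. Thus $q\ge c/M$ on $[0,R]$.

The median mean of a heaviest unit interval satisfies
$$r_j(x)\le\frac C\lambda\min\{1/M,\ M\varphi(x-\theta_j)\}\qquad\text{on }[0,R].$$
For this $j$, the right side of (17) is at most $C/(\lambda\sqrt M)$. Since $\int_0^Rq\le R$, some $\xi$ makes the left side at least $c/\lambda$. Hence $M\le C$ and $q\asymp1$ on $[0,R]$. Expanding the logarithms in (17) now gives
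$$D(\xi)\le D(\theta_j)+C/\lambda\qquad\text{for all }j,\xi. \tag{18}$$

*Step 2: the limit at the edge.* Take any sequence of maximizers with $\lambda,R\to\infty$. Along a subsequence, $G$ converges vaguely, and $q$ and $D$ converge locally uniformly. By (18), every finite limit of means maximizes the limit of $D$.

Multiply the limiting measure by this maximum, which is of order one. We obtain a measure $G_0$ on $[0,\infty)$, with bounded mass on unit intervals, such that $q_0=\varphi*G_0\asymp1$ on $[0,\infty)$ and
$$D_0(\xi):=\int_0^\infty\frac{\varphi(x-\xi)}{q_0(x)}\,dx\le1,\qquad D_0=1\ \text{ on }\operatorname{supp}G_0 .$$

These properties determine $G_0$. Let $\tilde G_0$ be another solution, and put $h=1/\tilde q_0-1/q_0$ and $\chi(x)=e^{-\epsilon|x|}$. Then
$$\int_0^\infty\chi h\,(q_0-\tilde q_0)\,dx=\int\!\!\int_0^\infty\chi(x)h(x)\varphi(x-\xi)\,dx\,d(G_0-\tilde G_0)(\xi).$$
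Replacing $\chi(x)$ by $\chi(\xi)$ costs at most $C\epsilon\int_0^\infty\chi|h|$. It turns the right side into $\int\chi\,(\tilde D_0-D_0)\,d(G_0-\tilde G_0)\le0$. Thus $\int_0^\infty\chi h^2\le C\epsilon\int_0^\infty\chi|h|$, and so $\int_0^\infty\chi h^2\le C\epsilon$. Letting $\epsilon\to0$ gives $q_0=\tilde q_0$ on $[0,\infty)$, and hence everywhere by analyticity. So $G_0=\tilde G_0$.

The function $D_0$ is analytic and tends to zero at $-\infty$, so $\{D_0=1\}$ is discrete. Fix $x_0$ with $D_0(x_0)<1$ and $G_0([0,x_0))>0$. By the subsequence argument, there are $\lambda_0$ and $R_0>x_0$ such that, for $\lambda\ge\lambda_0$ and $R\ge R_0$:

- no maximizer has a mean at $x_0$;
- every maximizer has between $c'\lambda$ and $C'\lambda$ means below $x_0$, for universal $c',C'>0$.

*Step 3: the trap.* Put $\lambda_1=2C'\lambda_0/c'$. Fix $k\ge\lambda_1R_0$, and let $R$ range over $[k/\lambda_1,k/\lambda_0]$. Let $\nu$ be the number of means below $x_0$ for some maximizer at $R=k/\lambda_0$. Consider three maxima of $J$ over ordered vectors in $[0,R]^k$:

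- $J^*(R)$, with no constraint;
- $J_\nu(R)$, subject to $\theta_\nu\le x_0\le\theta_{\nu+1}$;
- $J_0(R)$, subject to some mean being equal to $x_0$.

All three are continuous, and $J_0<J^*$ throughout. We have $J_\nu=J^*$ at $R=k/\lambda_0$, and $J_\nu<J^*$ at $R=k/\lambda_1$. So for some $R$ in this range,
$$J_0<J_\nu<J^* .$$
The ordered points of $(0,R)^k$ with $J>J_0$ and exactly $\nu$ means below $x_0$ form a nonempty open set. The EM minorant is concave, so $J\ge J(\theta^t)$ on the segment from $\theta^t$ to $\theta^{t+1}$. Starting in this set, no mean can therefore cross $x_0$, and $J(\theta^t)\le J_\nu<J^*$ for all $t$. Finally, $s=R/\sqrt{12}\asymp k$. ∎

### A.3.2 Proof of Theorem 3(b)

Let $p(x)=e^{-|x|/R}/(2R)$, and let $R\to\infty$. A unique projection would be symmetric. It cannot be a single atom, since $s>1$. So it would have equal weights and means $\pm\theta$, where $\theta=\mathbb E\,|X|\tanh(\theta|X|)$. This is also a balanced fixed point, so $\theta\to\infty$ by Proposition 1.

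The identities (12) and (14) do not use (1). Take $v=(1,1)$ and $a=(1/R,-1/R)$. Since $\psi(x)=\operatorname{sign}(x)/R$,
$$H(v,0)=\frac1R\,\mathbb E\big[(|X|+\theta)(1-\tanh(\theta|X|))\big]\le\frac{\log2+o(1)}{R^2}.$$
Also $B_2=-B_1=(1+o(1))/(2R)$ and $H(0,a)\le R^{-2}$. Hence
$$H(v,a)\le\frac{\log2-1+o(1)}{R^2}<0,$$
which contradicts minimality. ∎

## A.4 Proof for sample-based EM

We prove Corollary 1. Choose a compact neighborhood $\mathcal K\subset\Omega$ of the population trajectory and its limit. Uniformly over $\mathcal K$, the functions $r_j(x)$ and $x\,r_j(x)$ are Lipschitz in $x$, because $r_j'$ decays exponentially. The masses $W_j$ are bounded below. So for small $\varepsilon_0$, the EM maps for $Q$ and $p$ differ on $\mathcal K$ by at most $C_0\mathcal W_1(Q,p)$.

The population trajectory enters the interior of a contraction ball around $\bar\vartheta$ at some finite time. Until then, the two trajectories differ by at most a constant multiple of $\mathcal W_1(Q,p)$. For small $\varepsilon_0$, the perturbed trajectory therefore enters the ball and remains in it. There it satisfies, in the $I_c$-norm,
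$$\|\vartheta^{t+1}-\bar\vartheta\|\le\gamma\|\vartheta^t-\bar\vartheta\|+C_0\mathcal W_1(Q,p).$$
Iterating and enlarging $C_0$ gives the stated bound.

Finally, let $F_p$ be the distribution function of $p$. For the empirical distribution $Q$,
$$\mathbb E\,\mathcal W_1(Q,p)\le n^{-1/2}\int\sqrt{F_p(1-F_p)}\,dx\le Cs/\sqrt n,$$
because $p$ has exponential tails at scale $s$. ∎
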